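# A Short Proof of the McSherry–Talwar Revenue Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

McSherry and Talwar showed that a seller of a digital good, facing $n$ bids in $[0,1]$, can choose a price with $\epsilon$-differential privacy and lose at most $3\ln(e+\epsilon^2 OPT\,n)/\epsilon$ in expectation against the optimal fixed-price revenue $OPT$. We obtain this revenue bound, for the same mechanism, by multiplying two one-line inequalities. The argument has no tail estimate, no grid of prices and no parameter to tune. It removes the factor 3, and also bounds the loss by $\ln(1+\epsilon n)/\epsilon$. For fixed $\epsilon$ and $n\to\infty$, no $\epsilon$-differentially private choice of a single price has a better leading constant in the worst case. The same inequalities recover their bounds for attribute auctions and constrained pricing, and their general accuracy theorem for non-negative scores.

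## 1 Introduction

A price computed from bids can reveal something about the bidders, and can be manipulated by them. Both problems are limited when no single bid has much influence on the distribution of the price. The following definition, due to Dwork, McSherry, Nissim and Smith [6], makes this precise.

**Definition 1 (Differential Privacy)** *A mechanism $\mathcal M$ is $\epsilon$-differentially private if*
$$\Pr[\mathcal M(d)\in S]\le e^{\epsilon}\Pr[\mathcal M(d')\in S]$$
*whenever $S$ is a measurable set of outputs and the inputs $d,d'$ differ in one participant's data.*

McSherry and Talwar [9] introduced what is now called the exponential mechanism, which weights each output by the exponential of its score. Their main theorem says that, with revenue as the score, this mechanism selects a nearly optimal price privately. This note gives a shorter proof.

### 1.1 Statement of Results and Comparison with Related Work

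Throughout, $\epsilon>0$. As in [9], the output protected by privacy is the posted offer. Each bidder's purchase is then determined by that offer and her own bid.

**Digital Goods Auctions** Given bids $b_1,\dots,b_n\in[0,1]$, the price $p\in[0,1]$ earns
$$q(p)=p\cdot|\{i:b_i\ge p\}|.$$
Let $p^*$ be an optimal price and $m\le n$ the number of buyers at that price, so that $OPT=mp^*$.

**Theorem 1** *For bids in $[0,1]$, drawing a price from $[0,1]$ with density proportional to $e^{\epsilon q(p)}$ is $\epsilon$-differentially private. The expected revenue satisfies both*
$$E[q]\ge OPT-\frac{\ln(1+\epsilon m)}{\epsilon}\qquad\text{and}\qquad E[q]\ge OPT-\frac{\ln(e+\epsilon^2\,OPT\,m)}{\epsilon}.$$

Theorem 1 of [9] is the second bound with $n$ in place of $m$ and a factor 3 before the logarithm.

**Attribute Auctions** Suppose that public attributes determine a family of permitted partitions of the bidders into non-empty markets, and that each market gets its own price. Let $SEG_k$ count the permitted partitions into $k$ markets, and let $OPT_k$ be the best revenue obtainable from one of them. The next statement is Theorem 2 of [9].

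**Theorem 2** *For bids in $[0,1]$, there is an $\epsilon$-differentially private choice of a permitted partition and its prices whose expected revenue is at least*
$$OPT_k-3\ln\bigl(e+\epsilon^{k+1}\,OPT_k\,SEG_k\,n^{k+1}\bigr)/\epsilon$$
*for every $k$ with $SEG_k\ge1$.*

**What Is Simplified** The original proof of the revenue bound has four stages. It compares two level sets of the score to get a tail bound. It turns this into a bound on the mean, subject to an implicit condition on a threshold $t$. It estimates the measure of the prices within $t$ of optimal revenue. Finally, it proposes a value of $t$ and verifies the condition.

The survey of Pai and Roth [10, §3.1] instead restricts the mechanism to a grid, and obtains loss $O(\log n/\epsilon)$ with high probability. The shortest route we know from existing arguments to a bound on the mean combines that grid with the entropy lemma of Bassily et al. [1, Lemma 7.1]. One passes to $N$ prices, bounds the rounding loss by $n/N$, bounds the selection loss by $(\ln N)/\epsilon$, and balances the two with $N=\lceil\epsilon n\rceil$.

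Our proof shares one step with that route, a use of convexity. The grid, the rounding estimate and the balancing are all replaced by the formula for $\int e^{cx}\,dx$. Since nothing has to be tuned before the bids arrive, the proof applies to the original mechanism and gives a bound in terms of $m$. It therefore also covers general demand curves, where there is no advance bound on sales from which to choose a grid.

#### 1.1.1 Previous Work in Privacy

The privacy argument below is that of [9], including their observation that monotonicity saves a factor of two. Dong, Durfee and Rogers [5] treat that saving in general. We include the argument for completeness.

Our convexity step, inequality (2), is also known: it is a form of Gibbs' inequality. It underlies the entropy lemma of [1] and the free-energy description of the exponential mechanism by Huang and Kannan [8].

For concave scores on convex domains, the mechanism has been analyzed without discretization by Bassily, Smith and Thakurta [2], and through an exponential moment of the loss by Chen, Sridharan and Steurer [4, Lemma 6.10]. Similar estimates of the weight near an optimum appear in online learning [3]. Revenue is in general neither concave nor continuous.

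#### 1.1.2 Previous Work in Mechanism Design

The one economic fact we need is that lowering a price loses no buyers. Both [9] and [10] apply it within a short window below $p^*$, whose width must then be chosen. Our contribution is to apply it on all of $[0,p^*]$ and integrate exactly, which gives inequality (1). We are not aware of an earlier proof of the theorem along these lines.

### 1.2 Paper Outline

Section 2 is the complete proof of Theorem 1 and depends on nothing later. Section 3 treats the general mechanism. Section 4 derives the other pricing results of [9], including Theorem 2, and shows that the leading constant in Theorem 1 is optimal.

## 2 The Digital Goods Auction

Let $Z=\int_0^1e^{\epsilon q(p)}\,dp$, so that the price has density $e^{\epsilon q(p)}/Z$. Since $q\ge0$, we have $Z\ge1$.

### 2.1 Privacy

Take two bid vectors that differ in one bid, and use primes for the one where that bid is larger. Then $q\le q'\le q+1$ at every price. Hence both $e^{\epsilon q'(p)}/e^{\epsilon q(p)}$ and $Z'/Z$ lie in $[1,e^\epsilon]$. Their quotient is the ratio of the two densities, which therefore lies in $[e^{-\epsilon},e^\epsilon]$. Integrating over $S$ gives $\epsilon$-differential privacy.

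### 2.2 Accuracy

The $m$ buyers at $p^*$ also buy at every lower price, so $q(p)\ge mp$ on $[0,p^*]$. Thus
$$e^{\epsilon\,OPT}\;=\;1+\epsilon m\int_0^{p^*}e^{\epsilon mp}\,dp\;\le\;(1+\epsilon m)\,Z.\tag{1}$$
By Jensen's inequality,
$$e^{-\epsilon E[q]}\;\le\;E[e^{-\epsilon q}]\;=\;\int_0^1e^{-\epsilon q(p)}\,\frac{e^{\epsilon q(p)}}{Z}\,dp\;=\;\frac1Z.\tag{2}$$
Multiplying (1) by (2) and taking logarithms gives the first bound:
$$\epsilon\,(OPT-E[q])\le\ln(1+\epsilon m).$$

If $\epsilon\,OPT\ge1$, the second bound follows from the first. Otherwise its right side is negative, and it holds trivially. This proves Theorem 1. ■

## 3 The General Mechanism

Let $\mu$ be a measure on a range $\mathcal R$, fixed independently of the input $d$. Let $q(d,r)$ be a real score, measurable in $r$. We omit $d$ when it is fixed.

**Definition 2 ([9])** *Suppose that $Z=\int e^{\epsilon q(d,r)}\,d\mu(r)$ is positive and finite for every $d$. The mechanism $\mathcal E_q^\epsilon$ draws $r$ with density $e^{\epsilon q(d,r)}/Z$ relative to $\mu$.*

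### 3.1 Privacy

**Theorem 3 (Privacy)** *If one participant can change each score by at most $\Delta$, then $\mathcal E^\epsilon_q$ is $2\epsilon\Delta$-differentially private. If, in addition, each such change moves all scores weakly in the same direction, it is $\epsilon\Delta$-differentially private.*

**Proof:** The ratios $e^{\epsilon q'}/e^{\epsilon q}$ and $Z'/Z$ both lie in $[e^{-\epsilon\Delta},e^{\epsilon\Delta}]$. In the second case we may order the inputs so that both lie in $[1,e^{\epsilon\Delta}]$. Take their quotient, as in Section 2.1. ■

### 3.2 Accuracy

Now let $\mu$ be a probability measure. The cancellation in (2) again gives $E[e^{-\epsilon q}]=1/Z$. This identity yields both Lemma 7 and Theorem 8 of [9], the latter with $2t$ in place of $3t$.

**Theorem 4 (Accuracy)** *Let $\mu$ be a probability measure and $OPT=\sup_r q(r)<\infty$. Let $t>0$, and suppose that $S_t=\{r:q(r)>OPT-t\}$ has positive measure. Then*
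$$\Pr[q\le OPT-2t]\le\frac{e^{-\epsilon t}}{\mu(S_t)}\qquad\text{and}\qquad E[q]\ge OPT-t-\frac1\epsilon\ln\frac1{\mu(S_t)}.$$
*If also $q\ge0$ and $\epsilon t\ge\ln\bigl(OPT/(t\mu(S_t))\bigr)$, then $E[q]\ge OPT-2t$.*

**Proof:** Since $Z\ge\mu(S_t)e^{\epsilon(OPT-t)}$,
$$E\bigl[e^{\epsilon(OPT-q)}\bigr]=e^{\epsilon\,OPT}/Z\le e^{\epsilon t}/\mu(S_t).$$
Markov's inequality gives the first claim and Jensen's gives the second. The last claim is trivial when $t\ge OPT$. When $t<OPT$, its hypothesis gives $\ln(1/\mu(S_t))\le\epsilon t$, and the second claim applies. ■

**Remark:** Non-negativity is used tacitly in the proof of [9, Theorem 8], and cannot simply be dropped. Take $\mu$ uniform on two outputs with scores $\delta$ and $-1$, where $0<\delta<1$, and let $t=2\delta$. The condition on $t$ holds. As $\delta\to0$, however, $OPT-3t\to0$ while $E[q]\to-1/(1+e^\epsilon)$.

## 4 Applications to Pricing and Auctions

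### 4.1 Unlimited Supply Auctions

Following [9], let bidder $i$ have a non-increasing demand curve $b_i:[0,1]\to[0,\infty)$ with $pb_i(p)\le1$, and let $q(p)=p\sum_ib_i(p)$. Theorem 3 gives $2\epsilon$-differential privacy. Section 2.2 applies unchanged, with $m$ now the quantity sold at $p^*$. This proves Theorem 9 of [9] without its factor 3.

The optimality of $p^*$ played no role in (1). That inequality holds for any price $p^*$, with its revenue $mp^*$ in place of $OPT$.

### 4.2 Attribute Auctions and Constrained Pricing

In both problems the seller picks a *configuration* $\sigma$ from a finite public set, and then a price in $[0,1]$ for each market of $\sigma$. Demand in each market is a non-negative, non-increasing function of that market's price alone. The score $q$ is the total revenue, to which each bidder contributes between 0 and 1, according to her own report.

Fix positive weights $\pi(\sigma)$ that sum to one. The base measure draws $\sigma$ from $\pi$, and then draws its prices independently and uniformly.

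**Theorem 5** *In this setting $\mathcal E_q^\epsilon$ is $2\epsilon$-differentially private. Suppose some outcome uses a configuration $\sigma$ with $k$ markets, sells $m_j$ items in market $j$, and earns $R$. With $m=\sum_jm_j$,*
$$E[q]\ge R-\frac1\epsilon\ln\frac{\prod_j(1+\epsilon m_j)}{\pi(\sigma)}\qquad\text{and}\qquad E[q]\ge R-\frac3\epsilon\ln\Bigl(e+\frac{\epsilon^{k+1}R\,m^k}{\pi(\sigma)}\Bigr).$$

**Proof:** Privacy follows from Theorem 3. The contribution of $\sigma$ to $Z$ is $\pi(\sigma)$ times a product of $k$ one-market integrals. Applying (1) to each gives
$$\pi(\sigma)\,e^{\epsilon R}\le Z\prod_j(1+\epsilon m_j).$$
As in (2), $e^{-\epsilon E[q]}\le1/Z$. Multiplying proves the first bound.

The second bound is trivial if $\epsilon R\le3$. Otherwise $\epsilon m\ge\epsilon R>3$, because prices are at most 1. Then
$$1+\epsilon m_j\le\epsilon m\,(1+m_j/m)\le\epsilon m\,e^{m_j/m}.$$
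Hence $\prod_j(1+\epsilon m_j)\le e(\epsilon m)^k\le\epsilon^{k+1}Rm^k$, and the first bound implies the second. ■

**Proof of Theorem 2:** The configurations are the permitted partitions. Choose $k$ uniformly among the at most $n$ values with $SEG_k\ge1$, and then choose a permitted partition into $k$ markets uniformly. This gives $\pi(\sigma)\ge1/(n\,SEG_k)$. Apply Theorem 5 with $R=OPT_k$ and $m\le n$. Raising one bid increases the revenue of every outcome by an amount in $[0,1]$, so Theorem 3 gives $\epsilon$-differential privacy. ■

**Remark:** For general demand curves, the same weights give Theorem 11 of [9]. Fixing $k$ and taking $\pi=1/SEG_k$ gives their Theorem 10. In their Theorem 12 the seller may offer only one of several goods. This is the case of one single-market configuration per good, with $\pi$ uniform.

### 4.3 Optimality of the Constant

The short proof gives up nothing in the leading term. We show this by the standard packing method for differential privacy (see, e.g., [7]), applied to the familiar equal-revenue bids.

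**Theorem 6** *Fix $\epsilon>0$ and let $n\to\infty$. Every $\epsilon$-differentially private mechanism that posts a single price has expected revenue at most $OPT-(1-o(1))(\ln n)/\epsilon$ on some vector of $n$ bids in $[0,1]$.*

**Proof:** Let $s,J$ be positive integers with $h=n-sJ>0$. Start from the bids $b_i=\min(1,h/i)$, on which every price earns at most $h$. Put $a_j=h+js$. The $J$ intervals
$$I_j=(h/a_{j+1},\;h/a_j],\qquad 0\le j<J,$$
are disjoint. So one of them, say $I_j$, contains the posted price with probability at most $1/J$.

Now raise the $s$ bids numbered $a_j+1,\dots,a_{j+1}$ to $h/a_j$. Revenue outside $I_j$ is unchanged, while the price $h/a_j$ earns $h+sh/a_j\ge h+sh/n$. By $s$ applications of Definition 1, the posted price now lies in $I_j$ with probability at most $e^{\epsilon s}/J$. The expected loss on the new bids is therefore at least
$$\frac{sh}{n}\Bigl(1-\frac{e^{\epsilon s}}J\Bigr).$$
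For large $n$, take $s=\lfloor(\ln n-3\ln\ln n)/\epsilon\rfloor$ and $J=\lceil n/\ln^2n\rceil$. Then $h/n\to1$ and $e^{\epsilon s}/J\le1/\ln n$, which proves the claim. ■

## 5 Conclusions and Future Research

The revenue theorem of McSherry and Talwar comes down to two comparisons with the normalizing constant $Z$. Monotone demand shows that $(\ln Z)/\epsilon$ falls short of the optimal revenue by at most $\ln(1+\epsilon m)/\epsilon$. Convexity shows that the mechanism earns at least $(\ln Z)/\epsilon$.

**Future Directions** Theorem 6 concerns one market, fixed $\epsilon$ and worst-case bids. We have not determined the lower-order terms of the optimal loss, or the families of partitions for which Theorem 5 is tight.
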